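# Tight Bounds on Boosting Weak Multiclass Classifiers for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for gradient boosting are usually stated in terms of an $L^2$ edge. For $K$-class weak classifiers with advantage $\delta$ on $N$ examples, these guarantees charge order $NK/\delta^2$ classifiers per gradient step. We show that on large samples the true cost is $\Theta(\delta^{-2}(K+\ln N)\ln N)$. For smooth strongly convex, Lipschitz convex and regularized Lipschitz objectives, the optimal number of weak learner calls is this quantity times the classical first-order complexity. The lower bounds allow randomization, unlimited gradient evaluations and refitting of all coefficients. If all coefficients must have the same sign, the cost rises to $\Theta(\delta^{-2}K\ln^2N)$. These results hold for advantages bounded below $1/2$, and we show that the first formula fails above $1/2$.

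## 1. Introduction

Gradient boosting minimizes a convex objective by moving along directions supplied by a weak learner (Mason et al., 1999; Friedman, 2001). Grubb and Bagnell (2011) proved weak to strong guarantees for general convex objectives, assuming that the weak learner has *edge* $\gamma$. This means that its answer has cosine at least $\gamma$ with the requested direction in $L^2$.

The classical weak learner is a classifier that beats random guessing by an *advantage* $\delta$ (Freund & Schapire, 1997; Mukherjee & Schapire, 2013). Theorems 1 and 2 of Grubb and Bagnell convert an advantage into an edge for binary and multiclass classifiers. The conversion loses a factor $\sqrt N$, which they regard as the unavoidable price of handling every convex loss.

Later analyses improved the rates in terms of the edge. Accuracy $\epsilon$ takes $O(\gamma^{-2}\epsilon^{-2})$ calls for Lipschitz objectives (Karimireddy et al., 2019), and $O(\gamma^{-2}\sqrt\kappa\ln(1/\epsilon))$ calls for smooth losses with condition number $\kappa$ (Lu et al., 2020). For classifiers, however, $\gamma^{-2}$ is always at least $N$.

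We determine what should replace $\gamma^{-2}$ in these bounds. The answer is

$$
U=\begin{cases}\delta^{-2}(K+\ln N)\ln N&\text{if coefficients may have both signs,}\\ \delta^{-2}K\ln^2N&\text{if all coefficients have one sign.}\end{cases}
$$

Some dependence on $N$ is therefore necessary, but it is only polylogarithmic. The cost cannot be amortized over gradient steps, even by reusing every earlier classifier. Moreover, all three algorithms of Grubb and Bagnell use coefficients of one sign. Every such method is suboptimal by a factor of order at least $\min\{K,\ln N\}$.

The closest upper bounds fit a target in stages of decreasing scale. Duffy and Helmbold (2002) do this for scalar targets with a two-sided exponential potential, and for $K=2$ our fitting procedure is essentially theirs. Mirrokni et al. (2017) obtain logarithmic dependence on the accuracy for interior points of a polytope. Their bound, adapted to our setting, gives $O(\delta^{-2}K^2\ln^2N)$ classifiers per step. Our upper bounds contribute the optimal dependence on $K$.

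Our main contribution is the lower bounds. Earlier lower bounds concern classification error (Freund, 1995; Mukherjee & Schapire, 2013) or distributed optimization with general compressors (Islamov et al., 2025), and do not give these results. We borrow from the first two the idea of a weak learner that returns noisy copies of the requested labels. Our hard objectives adapt the chains of Nemirovski (1994) and Nesterov (2004), with flattened links as in Woodworth and Srebro (2016).

We first describe the function space and the oracle model. We then find the cost of converting an advantage into an edge, and extend this to smooth and non-smooth optimization. The last section treats advantages above $1/2$. Proofs are in the appendices.

## 2. Multiclass Function Space

We index examples by $n\in[N]$ and classes by $l\in[K]$. Let $\mathcal V$ be the space of vectors in $\mathbb R^K$ whose entries sum to zero, and write $|\cdot|_1$ and $|\cdot|_2$ for the usual norms on $\mathbb R^K$. The function space $\mathcal F$ consists of all $f:[N]\to\mathcal V$, with

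$$
\langle f,g\rangle=\frac1N\sum_n f(n)\cdot g(n),\qquad \|f\|^2=\langle f,f\rangle .
$$

Class $l$ is encoded by $\chi_l=e_l-\frac1K\mathbf 1$, and a classifier $h:[N]\to[K]$ by the function $\bar h(n)=\chi_{h(n)}$. Up to scaling, this is the encoding of Grubb and Bagnell. Note that $\|\bar h\|^2=1-1/K$.

The set $\{v\in\mathcal V:\max_l v_l\le1\}$ is a simplex with vertices $-K\chi_l$. Hence

$$
|v|_2\le\sqrt{K(K-1)}\,\max_l v_l\qquad(v\in\mathcal V).\tag{1}
$$

Let $v_n\in\mathcal F$ equal $\sqrt N\chi_1/|\chi_1|_2$ on example $n$ and zero elsewhere. These functions are orthonormal, and every classifier satisfies

$$
|\langle\bar h,v_n\rangle|\le\|\bar h\|/\sqrt N.\tag{2}
$$

## 3. Restricted Gradient Descent with Weak Classifiers

We use the uniform edge-over-random condition of Mukherjee and Schapire. Gradients can request any labeling, so the condition is imposed on every reward matrix, as in Grubb and Bagnell's conversion.

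**Definition 1.** A weak learner $W$ has *advantage* $\delta$ if it answers every $w\in\mathbb R^{N\times K}$ with a classifier $h$ such that

$$
\sum_n w_{n,h(n)}\ \ge\ \sum_n\Big(\frac{1-\delta}{K}\sum_l w_{nl}+\delta\max_l w_{nl}\Big).\tag{3}
$$

Its answers may be random and may depend on earlier calls.

For $K=2$, this is AdaBoost's requirement of weighted error at most $(1-\delta)/2$.

**Definition 2.** An *ensemble* is a combination $\sum_t a_t\bar h_t$ of the classifiers received so far. In the *signed* model the $a_t$ are arbitrary reals, and in the *positive* model they are non-negative. A *boosting algorithm* adaptively sends arbitrary matrices to $W$. Between calls, it may obtain the value and a subgradient of the objective at any finite number of ensembles. It outputs an ensemble.

Only calls to $W$ are counted, and the coefficients may be chosen afresh for each ensemble. Methods whose coefficients are all non-positive belong to the positive model after replacing $f$ by $-f$.

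Except in Section 5, we fix $\bar\delta<1/2$ and assume

$$
N^{-1/100}\le\delta\le\bar\delta,\qquad 2\le K\le N^{1/100},\qquad N\ge N_0(\bar\delta).
$$

Implied constants depend only on $\bar\delta$. We have not optimized the exponents. Some large-sample condition is needed, since $N(K-1)$ calls suffice to span $\mathcal F$. Theorems 1–3 hold in both models, with the corresponding value of $U$.

Algorithm 1 approximates a given function by an ensemble. It uses a measure $\Gamma$ of the residual and a smooth potential $\Psi$ satisfying $\Gamma\le\Psi\le\Gamma+D$. In the signed model,

$$
\Gamma(r)=\max_n|r(n)|_1,\qquad \Psi(r)=\ln\sum_n\sum_{\sigma\in\{\pm1\}^K}e^{\sigma\cdot r(n)},\qquad D=\ln(N2^K).
$$

The inner sum equals $\prod_l2\cosh r(n)_l$, so $\Psi$ and its gradient take $O(NK)$ operations. In the positive model,

$$
\Gamma(r)=\max_{n,l}\,(-r(n)_l),\qquad \Psi(r)=\ln\sum_{n,l}e^{-r(n)_l},\qquad D=\ln(NK).
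$$

> **Algorithm 1: Staged Projection, $\mathrm{Fit}(y)$**
>
> **Given:** a target $y\in\mathcal F$. If $y=0$, return $0$.
>
> 1. Set $f\leftarrow0$ and $\eta\leftarrow\Gamma(y)/(4D)$.
> 2. Repeat $\lceil\log_2(KN^{3/2})\rceil$ times:
>    - While $\Psi((y-f)/\eta)\ge2D$:
>      - Let $w$ be the matrix of partial derivatives of $\Psi$ at $(y-f)/\eta$.
>      - Signed model: obtain $h^{\pm}=W(\pm w)$ and set $d=\bar h^+-\bar h^-$.
>      - Positive model: obtain $h=W(w)$ and set $d=\bar h$.
>      - Update $f\leftarrow f+\delta\eta d/4$.
>    - Set $\eta\leftarrow\eta/2$.
> 3. Return $f$.

### 3.1 Relationship to the $L^2$ Edge

By (1) and (3), a single call on $w\in\mathcal F$ achieves cosine at least $\delta/((K-1)\sqrt N)$.

The factor $K-1$ is absent from the proof of Theorem 2 of Grubb and Bagnell, which bounds a max-norm from below by a 2-norm. It is needed: if $w$ equals $-\chi_1$ on one example and zero elsewhere, no classifier has cosine above $1/((K-1)\sqrt N)$.

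Taking the better of $\bar h^+$ and $-\bar h^-$ improves the guarantee to $\delta/\sqrt{(K-1)N}$, because $\max v-\min v\ge2|v|_2/\sqrt K$ on $\mathcal V$. This gives the value $\gamma^{-2}\approx NK/\delta^2$ quoted above. Ensembles do far better.

**Theorem 1.** *Algorithm 1 makes $O(U)$ calls and returns an ensemble with $\|\mathrm{Fit}(y)-y\|\le\|y\|/N$.*

*Conversely, there are $c>0$ and a weak learner with advantage $\delta$ with the following property. After any algorithm makes fewer than $cU$ calls, with probability $1-o(1)$ every ensemble $f$ satisfies $|\langle f,v_n\rangle|\le N^{-1/4}\|f\|$ for all $n$.*

In particular, even halving the squared loss $\|f-v_1\|^2$ takes $\Omega(U)$ calls.

For the lower bound, observe that a unit ensemble correlated with $v_n$ must have polynomially large coefficients. These put noise on the other examples, and later classifiers must cancel it. We show that this forces the tail sums $\sum_{t>s}|a_t|$ to decay slowly: each constant-factor drop takes $\Omega(U/\ln N)$ calls. Appendix A gives the proof.

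## 4. Convergence Analysis

The *call complexity* of a problem is the least number of calls with which some randomized boosting algorithm succeeds with probability at least $1/2$. It must do so for every objective in the class, every choice of subgradients and every weak learner with advantage $\delta$. We write $f^*$ for a minimizer over $\mathcal F$.

Our upper bounds are deterministic. For deterministic algorithms, the lower bounds hold even when $W$ performs exact projection onto a fixed restriction set, which is chosen for the algorithm and hidden from it (Lemma 2).

### 4.1 Smooth Convex Optimization

**Theorem 2.** *Let $\kappa=\Lambda/\lambda\ge9$ and $N^{-1/100}\le\epsilon\le\kappa^{-2}$. Over $\lambda$-strongly convex and $\Lambda$-smooth functionals $\mathcal R$ on $\mathcal F$, the call complexity of achieving*

$$
\mathcal R[f]-\mathcal R[f^*]\le\epsilon\,(\mathcal R[0]-\mathcal R[f^*])
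$$

*is $\Theta(U\sqrt\kappa\ln(1/\epsilon))$.*

The upper bound runs an accelerated method and applies Algorithm 1 to each query point.

The lower bound hides a sequence of examples in the objective. Each is revealed only after an ensemble correlates with the previous one. The classifiers already obtained are nearly orthogonal to the newly revealed direction, so the cost in Theorem 1 must be paid again. The details are in Appendix B.

### 4.2 General Convex Optimization

**Theorem 3.** *Let $N^{-1/200}\le\epsilon\le1/20$.*

*(a) Over convex $G$-Lipschitz functionals with a minimizer of norm at most $F$, the call complexity of achieving $\mathcal R[f]-\mathcal R[f^*]\le\epsilon GF$ is $\Theta(U/\epsilon^2)$.*

*(b) Over functionals $\mathcal R=\mathcal R_1+\frac\lambda2\|\cdot\|^2$ with $\mathcal R_1$ convex and $G$-Lipschitz, the call complexity of achieving $\mathcal R[f]-\mathcal R[f^*]\le\epsilon G^2/\lambda$ is $\Theta(U/\epsilon)$.*

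The proof is in Appendix C. The hard objectives in Theorems 2 and 3 couple different examples, which the framework permits and which ranking losses also do. We do not claim these lower bounds for pointwise losses, or for methods that transform the output of a classifier by more than a scalar coefficient.

## 5. Advantages Above One Half

The term $K\ln N/\delta^2$ arises because random labels spoil coordinates faster than requested labels repair them. At $\delta=1/2$ this balance reverses.

**Theorem 4.** *Fix $\delta\in(1/2,1]$, and let $\ln^2N\le K\le N^{1/100}$ with $N$ large. In the signed model, any $y\in\mathcal F$ can be approximated within $\|y\|/N$ using $O(K\ln N/\ln K)$ calls. The implied constant depends only on $\delta$.*

The signed upper bounds of Theorems 1–3 then improve by a factor of order $\ln K$. So $1/2$ cannot be replaced by a larger number in our hypothesis. We do not determine the optimal cost for $\delta\ge1/2$. The proof is in Appendix D.

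## Appendix A. Conversion of Boosting Requirements

### A.1 Upper bound in Theorem 1

Write $r=(y-f)/\eta$ and $a=\delta/4$. An inner step starts with $\Psi(r)\ge2D$ and replaces $r$ by $r-ad$.

*Signed model.* Let $o_n=\max_lw_{nl}-\min_lw_{nl}$. Since $\Psi$ is convex, $\Psi(0)=D$ and each $r(n)$ sums to zero,

$$
\Psi(r)-D\le\sum_nw_n\cdot r(n)\le\tfrac12\Gamma(r)\sum_no_n .
$$

Also $\Gamma(r)\le\Psi(r)\le2(\Psi(r)-D)$, so $\sum_no_n\ge1$. Adding (3) for $w$ and $-w$ gives $\sum_nw_n\cdot d(n)\ge\delta$.

The second derivative of $\Psi$ along $d$ is a variance of the numbers $\sigma\cdot d(n)\in[-2,2]$, so it is at most $4$. Thus $\Psi$ changes by at most $-a\delta+2a^2=-\delta^2/8$.

*Positive model.* Here $w=-p$, where $p_{nl}=e^{-r(n)_l-\Psi(r)}$ sums to one. Each row of $r$ has a non-negative entry, so

$$
\sum_n\min_lp_{nl}\le Ne^{-\Psi(r)}\le\frac1{2K}.
$$

Condition (3) then gives $\sum_np_{n,h(n)}\le(1-\delta/2)/K$. The change in $\Psi$ is

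$$
-\frac aK+\ln\Big(1+(e^a-1)\sum_np_{n,h(n)}\Big)\le\frac{a^2-a\delta/2}{K}=-\frac{\delta^2}{16K}.
$$

*Counting calls.* By induction, each stage starts with $\Gamma(r)\le4D$, and hence $\Psi(r)\le5D$. It ends with $\Gamma(r)<2D$. A stage therefore uses $O(D/\delta^2)$ calls in the signed model and $O(KD/\delta^2)$ in the positive model. There are $O(\ln N)$ stages, giving $O(U)$ calls.

After $S$ stages, $\Gamma(y-f)\le2^{-S}\Gamma(y)$. In the signed model $\|r\|\le\Gamma(r)\le\sqrt{NK}\|r\|$. In the positive model, (1) gives $\|r\|/K\le\Gamma(r)\le\sqrt N\|r\|$. In both cases,

$$
\|y-f\|\le2^{-S}K\sqrt N\|y\|\le\|y\|/N.\qquad∎
$$

### A.2 An adversarial weak learner

We use the following standard consequence of Hölder's inequality:

$$
\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{4}
$$

**Lemma 1.** *Let $S$ be a finite sum of independent variables, each of which takes each of its values with probability at least $\pi$, where $\pi\le1/3$. Then $\Pr(S\ge\mathbb ES)\ge\pi/4$.*

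*Proof.* Assume that $S$ is not constant, and let $Y=\sum Y_i$ be the centered sum. Since $Y_i^2\le\mathbb EY_i^2/\pi$ always, we have $\mathbb EY_i^4\le(\mathbb EY_i^2)^2/\pi$. Expanding the fourth power gives $\mathbb EY^4\le(\mathbb EY^2)^2/\pi$. By (4) and Cauchy–Schwarz,

$$
\sqrt{\pi\,\mathbb EY^2}\le\mathbb E|Y|=2\,\mathbb EY_+\le2\sqrt{\mathbb EY^2\Pr(Y\ge0)}.\qquad∎
$$

A *random symbol* equals $*$ with probability $\delta$ and is otherwise uniform in $[K]$. Given $w$, define a distribution $\mu_w$ on classifiers as follows. Draw an independent symbol for each example, and replace each $*$ by the first label maximizing that row of $w$.

Under $\mu_w$, the expected left side of (3) equals the right side. Each label has probability at least $1/(2K)$. By Lemma 1, condition (3) holds with probability at least $1/(8K)$.

Fix a budget $T\le N^{1/20}$, and pad every run to exactly $T$ calls. Put $\pi_t=3^{t-T-1}/(8K)$. On the $t$-th query $w^t$, the learner $W_T$ acts as follows.

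1. Let $\rho_t(h)=\sum_nw^t_{n,h(n)}$. Let $b_t$ be the largest number with $\mu_{w^t}(\rho_t\ge b_t)\ge\pi_t$.
2. Let $\mathcal C_{t-1}=\{h:\rho_s(h)\le b_s\text{ for all }s\le t-1\}$. Draw $h_t$ from $\mu_{w^t}$ conditioned on $\mathcal C_{t-1}\cap\{\rho_t\ge b_t\}$.
3. Return the earliest maximizer of $\rho_t$ among $h_1,\dots,h_t$.

**Lemma 2.** *The conditioning event has probability at least $\pi_t/2$, and $W_T$ has advantage $\delta$. Moreover, every run is reproduced by a weak learner with advantage $\delta$ that returns the first maximizer in a fixed ordered set $\mathcal H$.*

*Proof.* Couple $\mu_w$ and $\mu_{w^s}$ by using the same symbols. This shows that, for every $w$,

$$
\mu_w(\rho_s>b_s)\le\mu_{w^s}(\rho_s>b_s)<\pi_s .
$$

The first claim follows from $\sum_{s<t}\pi_s\le\pi_t/2$. Since $\pi_t\le1/(8K)$, the number $b_t$ is at least the right side of (3). This gives the second claim.

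For the last claim, let $\mathcal H$ list $h_1,\dots,h_T$ and then the elements of $\mathcal C_T$. Every entry after $h_t$ belongs to $\mathcal C_t$, so its reward under $w^t$ is at most $b_t\le\rho_t(h_t)$. The first maximizer is therefore the answer given by $W_T$.

Finally, for any $w$, the complement of $\mathcal C_T$ has $\mu_w$-probability below $1/(16K)$. Hence some element of $\mathcal C_T$ satisfies (3). ∎

All classifiers have the same norm, so maximizing the reward is exact projection. For a deterministic algorithm, fixing one failing run gives the claim about restriction sets in Section 4.

From now on we allow ensembles of all the drawn classifiers $h_1,\dots,h_t$. This can only help the algorithm.

### A.3 Noise that cannot be cancelled

Set

$$
\xi=\frac{1-2\bar\delta}{3},\qquad m=\Big\lfloor\frac{\xi U}{10^4\ln N}\Big\rfloor .
$$

A *completion* of a sequence of symbols replaces every $*$ by an arbitrary label.

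**Lemma 3.** *Let $(a_t)$ be finitely many coefficients allowed in the model, and put $A=\sum_t|a_t|>0$. Suppose that a set $J$ of at most $m$ indices has $\sum_{t\in J}|a_t|\ge(1-\xi)A$. Fix $y\in\mathcal V$, draw independent symbols $\omega_t$, and define*

$$
Z=\min_{(l_t)\text{ completing }(\omega_t)}\Big|y+\sum_ta_t\chi_{l_t}\Big|_1 .
$$

*Then $\Pr\big(Z\ge\xi\delta A/(2K)\big)\ge N^{-1/4}$.*

*Proof.* **Case 1: the signed model with $K\ge\ln N$.** Here $m\le\xi K/(64\delta)^2$.

Let $X_l=\sum_ta_t\mathbf 1[\omega_t=l]$ and $y'=y-\frac1K(\sum_ta_t)\mathbf 1$. Then

$$
Z\ge\sum_l|y'_l+X_l|-\sum_{t:\,\omega_t=*}|a_t| .
$$

Define $\operatorname{dev}(X)=\min_x\mathbb E|X-x|$. Taking expectations gives

$$
\mathbb EZ\ge K\operatorname{dev}(X_1)-\delta A.\tag{5}
$$

The variable $X_1$ is a weighted sum of independent Bernoulli variables with mean $\beta=(1-\delta)/K$. Deleting terms cannot increase its deviation, as one sees by conditioning on them.

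Suppose first that $\delta>1/64$, so that $m\le\xi K$. Keep only the terms in $J$. Their sum is zero with probability at least $1-\xi>1/2$, so zero is a median. Counting only outcomes with exactly one success gives

$$
K\operatorname{dev}(X_1)\ge(1-\delta)(1-\xi)^2A .
$$

By (5), $\mathbb EZ\ge(1-2\delta-2\xi)A\ge\xi A$.

Suppose next that $\delta\le1/64$. Keep the terms of $J$ of one sign, chosen to have total weight at least $A/3$. Pad them with zeros to $M=\max\{m,K\}$ terms. The deviation is a permutation-invariant seminorm of the coefficients. Averaging over permutations therefore gives

$$
\operatorname{dev}(X_1)\ge\frac{A}{3M}\operatorname{dev}(Y),\qquad Y\sim\mathrm{Bin}(M,\beta).
$$

The variance of $Y$ is $s^2\ge M/(4K)\ge1/4$, and its fourth central moment is at most $3s^4+s^2\le7s^4$. By (4),

$$
\operatorname{dev}(Y)\ge\tfrac12\mathbb E|Y-\mathbb EY|\ge\frac{s}{2\sqrt7}.
$$

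Thus $K\operatorname{dev}(X_1)\ge\frac A{32}\sqrt{K/M}\ge2\delta A$.

In both subcases, $\mathbb EZ\ge\xi\delta A$. The values of $Z$ lie in an interval of length $2A$, so

$$
\Pr(Z\ge\xi\delta A/2)\ge\xi\delta/4\ge N^{-1/4}.
$$

**Case 2: the signed model with $K<\ln N$, or the positive model.** We first find i.i.d. variables $\zeta_t$ such that $Z\ge\sum_t|a_t|\zeta_t$. We write $-\Delta$ for their mean, $\zeta_{\max}$ for their largest value and $\beta$ for the probability of that value.

- *Signed model.* Choose $\sigma\in\{-1,0,1\}^K$ with $\lfloor K/2\rfloor$ entries of each sign and with $\sigma\cdot y\ge0$. Then $\sigma\cdot\chi_l=\sigma_l$. Put $\zeta_t=\operatorname{sgn}(a_t)\sigma_{\omega_t}$, with $\operatorname{sgn}0=1$, and put $\zeta_t=-1$ when $\omega_t=*$. Taking the inner product with $\sigma$ gives the bound on $Z$. Here $\Delta=\delta$, $\zeta_{\max}=1$ and $\beta\ge1/6$.
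- *Positive model.* Choose $l$ with $y_l\ge0$, and put $\zeta_t=\mathbf 1[\omega_t=l]-1/K$. Since $a_t\ge0$, coordinate $l$ gives the bound on $Z$. Here $\Delta=\delta/K$, $\zeta_{\max}=1-1/K$ and $\beta\ge1/(2K)$.

Let $\theta=2\Delta/(\zeta_{\max}+\Delta)$, so that $\theta\le\min\{2/3,4\Delta\}$. Define a new law $\tilde P$ by independently replacing each $\zeta_t$ with $t\in J$ by $\zeta_{\max}$ with probability $\theta$. These variables now have mean $+\Delta$. So $\sum_t|a_t|\zeta_t$ has $\tilde P$-mean at least $(1-2\xi)\Delta A\ge\Delta A/3$.

Under $\tilde P$, each value of each $\zeta_t$ has probability at least $1/(6K)$. By Lemma 1, the sum is at least $\Delta A/3$ with $\tilde P$-probability at least $1/(24K)$.

Under the original law, the likelihood ratio has second moment

$$
\big(1+\theta^2(1-\beta)/\beta\big)^{|J|}\le e^{16m\Delta^2/\beta}\le N^{1/100}.
$$

Cauchy–Schwarz now gives

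$$
\Pr(Z\ge\Delta A/3)\ge(24K)^{-2}N^{-1/100}\ge N^{-1/4}.
$$

Since $\Delta/3\ge\xi\delta/(2K)$, the lemma follows. ∎

### A.4 Lower bound in Theorem 1

Lemma 3 concerns fixed coefficients, whereas an algorithm chooses them after seeing the classifiers. The next lemma handles all choices at once.

**Lemma 4.** *There is $c\in(0,1]$ such that the following holds with probability $1-o(1)$, uniformly over algorithms run against $W_T$. If an ensemble $f=\sum_{t\le t_1}a_t\bar h_t$ satisfies $\|f\|\le1$ and $\sum_{t_0<t\le t_1}|a_t|\ge N^{1/4}$, then $t_1-t_0\ge cU$.*

*Proof.* For $a\in\mathbb R^T$ and $z\in\mathbb R$, define

$$
E_{a,z}=\Big\{(l_t)\in[K]^T:\Big|\sum_ta_t\chi_{l_t}\Big|_1\ge z\Big\}.
$$

This set is determined by which of the $2^KK^T$ inequalities $\sigma\cdot\sum_ta_t\chi_{l_t}\ge z$ hold, where $\sigma\in\{\pm1\}^K$. The inequalities are linear and homogeneous in $(a,z)$. By Sauer's lemma, there are at most $(2^KK^T+1)^{T+1}\le\exp(N^{1/5})$ distinct sets.

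Call a set *unavoidable* if there is an $s$ with the following property. For every prefix $(l_1,\dots,l_s)$, with probability at least $N^{-1/4}$, all completions of $(l_1,\dots,l_s,\omega_{s+1},\dots,\omega_T)$ lie in the set.

Let $\mathcal G$ be the event that every unavoidable $E_{a,z}$ contains $(h_1(n),\dots,h_T(n))$ for at least $N^{3/4}/2$ examples $n$.

*The event $\mathcal G$ is likely.* Fix the objective and the algorithm's random seed. First consider a reference process in which $h_t$ is drawn from $\mu_{w^t}$ without conditioning. Extend the algorithm arbitrarily to any new histories that arise. This process is generated by independent symbols $\omega_t(n)$.

Fix an unavoidable set and its index $s$, and condition on the symbols up to time $s$. The events that all completions lie in the set are then independent across examples. Each has probability at least $N^{-1/4}$, and none depends on the later queries. Chernoff's bound and a union bound show that $\mathcal G$ fails with probability at most $\exp(N^{1/5}-N^{3/4}/8)$.

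By Lemma 2, the probability of any sequence $(h_t)$ under $W_T$ is at most

$$
\prod_t\frac2{\pi_t}\le(16K3^T)^T\le\exp(N^{1/5})
$$

times its reference probability. So $\mathcal G$ has probability $1-o(1)$ under $W_T$ as well.

*Slow decay on $\mathcal G$.* Take $f$ as in the statement. Set $a_t=0$ for $t>t_1$, and put $A_s=\sum_{t>s}|a_t|$. We claim that

$$
A_s\ge N^{1/5}\quad\Longrightarrow\quad A_{s+m}>\xi A_s.\tag{6}
$$

Otherwise Lemma 3 applies to the coefficients after time $s$, with $J$ consisting of at most the first $m$ of them and $y=\sum_{t\le s}a_t\chi_{l_t}$. Then $E_{a,z}$ is unavoidable for $z=\xi\delta A_s/(2K)$. On $\mathcal G$ this gives

$$
\|f\|^2\ge\frac{N^{-1/4}}2\cdot\frac{z^2}K\ge\frac{\xi^2}8N^{1/10}>1,
$$

a contradiction.

Starting from $A_{t_0}\ge N^{1/4}$, we may apply (6) a total of $i=\lfloor\ln N/(20\ln(1/\xi))\rfloor$ times. Hence $A_{t_0+im}>0$, and so $t_1-t_0>im=\Omega(U)$. ∎

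To finish Theorem 1, suppose that $\|f\|=1$ and $|\langle f,v_n\rangle|>N^{-1/4}$. By (2), $\sum_t|a_t|>N^{1/4}$. Lemma 4 with $t_0=0$ shows that at least $cU$ calls were made. ∎

### A.5 Paying once for every gradient step

Let $\tau=N^{-1/20}$. For distinct examples $n_1,\dots,n_k$, write $u_j(f)=\langle f,v_{n_j}\rangle$.

Call a family of convex objectives $\mathcal R$, indexed by these tuples, a *chain* if there are convex functionals $\mathcal R^{(1)},\dots,\mathcal R^{(k)}=\mathcal R$ with two properties:

- $\mathcal R^{(j)}$ is determined by $n_1,\dots,n_j$.
- $\mathcal R^{(j)}$ agrees with $\mathcal R$ near every $f$ such that $|u_i(f)|\le\tau\|f\|$ for all $i\ge j$.

In the lower bounds, the oracle returns the subgradient of least norm. Its answer then depends only on the objective near the query.

**Lemma 5.** *Let $k\le N^{1/100}$ and $T<ckU$. Run any boosting algorithm against $W_T$ on a uniformly random member of a chain. With probability $1-o(1)$, its output satisfies $|u_k(f)|\le\tau\|f\|$.*

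*Proof.* The hypotheses imply $T\le N^{1/20}$. Let $P_t$ be the orthogonal projection onto the span of $\bar h_1,\dots,\bar h_t$. Say that $n$ is *reached* at time $t$ if some ensemble $f$ of these classifiers has $|\langle f,v_n\rangle|>\tau\|f\|$.

We simulate a run while drawing the tuple gradually. Draw $n_1$ at time $t_0=0$. Once $n_j$ is drawn, answer evaluations using $\mathcal R^{(j)}$. Let $t_j$ be the first later time at which $n_j$ is reached. If $j<k$, draw $n_{j+1}$ at that time, uniformly from the unused examples. Any examples still undrawn at time $T$ are drawn then. The resulting tuple is uniform and independent of the seeds of the algorithm and the learner.

Since $\sum_n\|P_tv_n\|^2\le T$, at most $N^{0.85}$ examples have $\|P_tv_n\|>N^{-2/5}$. Thus, with probability at least $1-2kN^{-0.15}$, every $n_j$ satisfies

$$
\|P_tv_{n_j}\|\le N^{-2/5}\quad\text{at the time }t\text{ when it is drawn.}\tag{7}
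$$

Assume (7). The spans increase with $t$, so no $n_j$ is reached at or before the time it is drawn. By the chain property, all simulated answers are correct for $\mathcal R$. The simulation therefore coincides with the true run for the same tuple and seeds. Assume also the conclusion of Lemma 4 for that run.

Suppose that $t_j\le T$, and take an ensemble $f$ at time $t_j$ with $\|f\|=1$ and $|u_j(f)|>\tau$. Write $f=f'+f''$, where $f''$ contains the terms after time $t_{j-1}$. Let $A$ be the sum of the absolute coefficients of $f''$. Then $\|f'\|\le1+A$, and (2) and (7) give

$$
N^{-1/20}<N^{-2/5}(1+A)+N^{-1/2}A .
$$

Hence $A\ge N^{1/4}$, and Lemma 4 gives $t_j-t_{j-1}\ge cU$.

Since $T<ckU$, example $n_k$ is not reached by time $T$. ∎

## Appendix B. Smooth Convergence Results

### B.1 Upper bound in Theorem 2

Let $s=\kappa^{-1/2}$ and start from $x=z=0$. Nesterov's method takes the steps

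$$
y=\frac{x+sz}{1+s},\qquad x^+=y-\frac g\Lambda,\qquad z^+=(1-s)z+sy-\frac s\lambda g .
$$

Let $\mathcal E=\mathcal R[x]-\mathcal R[f^*]+\frac\lambda2\|z-f^*\|^2$. We recall the standard estimate for $g=\nabla\mathcal R[y]$. Convexity of the squared norm and the identity $s(z-y)=y-x$ give

$$
\tfrac\lambda2\|z^+-f^*\|^2\le(1-s)\Big(\tfrac\lambda2\|z-f^*\|^2+\langle g,x-y\rangle\Big)+s\Big(\tfrac\lambda2\|y-f^*\|^2+\langle g,f^*-y\rangle\Big)+\frac{\|g\|^2}{2\Lambda}.
$$

Apply convexity to the first bracket and strong convexity to the second. Adding $\mathcal R[x^+]\le\mathcal R[y]-\|g\|^2/(2\Lambda)$ yields $\mathcal E^+\le(1-s)\mathcal E$.

Our algorithm stores $x,y,z$ as arrays and uses $g=\nabla\mathcal R[\mathrm{Fit}(y)]$. This moves $x^+$ by at most $\|y\|/N$ and $z^+$ by at most $\sqrt\kappa\|y\|/N$.

The function $\sqrt{\mathcal R-\mathcal R[f^*]}$ is $\sqrt{\Lambda/2}$-Lipschitz, so $\sqrt{\mathcal E^+}$ changes by at most $\sqrt\Lambda\|y\|/N$. While $\mathcal E\le\mathcal E_0$, both $\|x\|$ and $\|y\|$ are at most $2\sqrt{2\mathcal E_0/\lambda}$. Therefore

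$$
\sqrt{\mathcal E_{j+1}}\le(1-s/2)\sqrt{\mathcal E_j}+3\sqrt{\kappa\mathcal E_0}/N .
$$

Since $6\kappa\le N$, the bound $\mathcal E_j\le\mathcal E_0$ persists.

After $k$ steps, output $\mathrm{Fit}(x)$. Its optimality gap is at most $(e^{-sk/2}+9\kappa/N)^2\mathcal E_0$. As $\mathcal E_0\le2(\mathcal R[0]-\mathcal R[f^*])$, it suffices to take $k=\lceil\sqrt\kappa\ln(8/\epsilon)\rceil$. Each step costs $O(U)$ calls. ∎

### B.2 Lower bound in Theorem 2

By scaling, take $\lambda=1/2$ and $\Lambda=\kappa/2$. Put

$$
\kappa_0=\frac{\kappa-1}2,\qquad q=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1}\ge\frac13 .
$$

Let $k$ be the largest integer with $q^{2k}\ge\kappa\epsilon$. Then $1\le k\le N^{1/100}$ and $k=\Theta(\sqrt\kappa\ln(1/\epsilon))$. Moreover,

$$
\kappa k^2\tau\le N^{-1/40}=o(q^{2k}).\tag{8}
$$

Define the linear forms $\ell_j=u_j-u_{j+1}$ for $j<k$, and $\ell_k=\sqrt{1-q}\,u_k$. The quadratic

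$$
\mathcal Q[f]=\frac{\kappa_0-1}8\Big((1-u_1)^2+\sum_{j=1}^k\ell_j^2\Big)+\frac12\|f\|^2
$$

has Hessian eigenvalues in $[1,\kappa_0]$. Since $(1-q)^2=4q/(\kappa_0-1)$, its gradient vanishes at $f_{\mathcal Q}=\sum_jq^jv_{n_j}$.

Let $\nu=\sqrt{1+\|f\|^2}$. Obtain $\mathcal R$ from $\mathcal Q$ by replacing each $\ell_j^2$ with $(|\ell_j|-3\tau\nu)_+^2$.

*Regularity.* Along a line with unit direction $d$, we have $|\nu'|\le1$ and $|\nu''|\le1/\nu$. Each new term has a locally Lipschitz derivative along the line. Where $\varphi=\pm\ell_j-3\tau\nu$ is positive, its second derivative is $2\varphi'^2+2\varphi\varphi''$. Almost everywhere else it is zero.

Since $|\ell_j|\le\sqrt2\nu$, this second derivative lies between $-O(\tau)$ and $2\ell_j(d)^2+O(\tau)$. By (8), the second derivative of $\mathcal R$ lies in $[\frac12,\kappa_0+\frac12]=[\lambda,\Lambda]$. The same holds after deleting any of the new terms.

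*Chain property.* If $|u_i(f)|\le\tau\|f\|$ for all $i\ge j$, the terms with index at least $j$ vanish near $f$. The remaining terms involve only $n_1,\dots,n_j$.

*The gap.* Suppose that $T<ckU$. By Lemma 5, with probability $1-o(1)$ the output has $|u_k(f)|\le\tau\|f\|$. Put $\varrho=\|f-f_{\mathcal Q}\|$. Since $\|f\|\le\sqrt k+\varrho$, we have $\varrho\ge q^k-\tau(\sqrt k+\varrho)$. Hence $\varrho\ge(1-o(1))q^k$.

Also $0\le\mathcal Q-\mathcal R\le O(\kappa k\tau)\nu^2$. By (8),

$$
\mathcal R[f]-\min\mathcal R\ge\tfrac12\varrho^2-O(\kappa k\tau)(k+\varrho^2)\ge\tfrac14q^{2k}\ge\tfrac14\kappa\epsilon .
$$

The initial gap is at most $\mathcal R[0]\le\kappa/16$, so the required accuracy is not achieved. ∎

## Appendix C. General Convergence Results

By scaling, take $G=F=1$ in part (a) and $G=\lambda=1$ in part (b).

### C.1 Upper bounds in Theorem 3

In both parts, start from $z_1=0$ and evaluate subgradients at $f_j=\mathrm{Fit}(z_j)$ for $j=1,\dots,k$. This uses $O(kU)$ calls.

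*(a)* Take $g_j\in\partial\mathcal R[f_j]$ and set $z_{j+1}=z_j-g_j/\sqrt k$. Telescoping $\|z_j-f^*\|^2$ gives

$$
\sum_j\langle g_j,z_j-f^*\rangle\le\sqrt k .
$$

Also $\|f_j-z_j\|\le\sqrt k/N$. The average of the $f_j$ is an ensemble with gap at most $1/\sqrt k+\sqrt k/N$. So $k=\lceil4/\epsilon^2\rceil$ suffices.

*(b)* We use the weighting of Lacoste-Julien et al. (2012). Subtracting $f_j$ from the oracle's answer gives $g_j\in\partial\mathcal R_1[f_j]$. Let $\phi_j(z)=\langle g_j,z\rangle+\frac12\|z\|^2$. Let $z_{j+1}$ minimize $\sum_{i\le j}i\phi_i$, with minimum value $M_j$, and put $M_0=0$.

Each $-z_{j+1}$ is an average of the $g_i$, so $\|z_j\|\le1$. Completing the square gives

$$
M_j=M_{j-1}+j\phi_j(z_j)-\frac j{j+1}\|g_j+z_j\|^2 .
$$

Hence $\sum_jj(\phi_j(z_j)-\phi_j(f^*))\le4k$. Furthermore,

$$
\mathcal R[f_j]-\mathcal R[f^*]\le\phi_j(f_j)-\phi_j(f^*)\le\phi_j(z_j)-\phi_j(f^*)+3/N .
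$$

The average of the $f_j$ with weights proportional to $j$ has gap at most $8/(k+1)+3/N$. So $k=\lceil16/\epsilon\rceil$ suffices. ∎

### C.2 Lower bounds in Theorem 3

For $k\le N^{1/100}$, define

$$
\mathcal M[f]=\max_{j\le k}\big\{u_j(f)+3\tau(k+1-j)(1+\|f\|)\big\}.
$$

This functional is convex and $2$-Lipschitz. If $|u_i(f)|\le\tau\|f\|$ for all $i\ge j$, then term $j$ is positive and strictly exceeds every later term. Truncating the maximum after term $j$ therefore shows that both families below are chains.

By Lemma 5, an algorithm with fewer than $ckU$ calls outputs $f$ with $\mathcal M[f]>0$, with probability $1-o(1)$.

*(a)* Take $k=\lfloor1/(25\epsilon^2)\rfloor$ and

$$
\mathcal R=\tfrac12\max\{\mathcal M,-1/(2\sqrt k)\}.
$$

At the unit vector $-k^{-1/2}\sum_jv_{n_j}$, we have $\mathcal M\le-k^{-1/2}+6k\tau\le-1/(2\sqrt k)$. This vector is therefore a minimizer. The output has gap greater than $1/(4\sqrt k)>\epsilon$.

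*(b)* Take $k=\lfloor1/(20\epsilon)\rfloor$ and $\mathcal R=\frac12\mathcal M+\frac12\|\cdot\|^2$. At $-\frac1{2k}\sum_jv_{n_j}$, the value is at most

$$
-\frac1{8k}+3k\tau\le-\frac1{10k}.
$$

The output has positive value, so its gap exceeds $\epsilon$. ∎

## Appendix D. Results for Large Advantage

We prove Theorem 4. Throughout, $\Gamma(r)=\max_n|r(n)|_1$ and $\alpha=2\delta-1>0$.

*Integer targets.* Suppose that $z\in\mathcal F$ has integer entries and $\Gamma(z)\le M$. We show that $O(M+1)$ calls give an ensemble $g$ with $\Gamma(z-g)=O(\ln N)$.

Start from $g=0$ and maintain the integer residual $r=z-g$. Put

$$
\Phi=\ln\sum_ne^{\alpha|r(n)|_1/4},\qquad p_n=e^{\alpha|r(n)|_1/4-\Phi}.
$$

In each nonzero row of $r$, choose a positive entry $l_n^+$ and a negative entry $l_n^-$. Choose them arbitrarily in zero rows.

For each sign, query the matrix with $p_n$ in position $(n,l_n^\pm)$ and zeros elsewhere. By (3), the answer $h^\pm$ equals $l_n^\pm$ on examples of total weight at least $\delta$. Add $\bar h^+-\bar h^-$, which has integer entries, to $g$.

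The change in $|r(n)|_1$ lies in $[-2,2]$. In a nonzero row, it is at most $2$ minus twice the number of correct answers. Zero rows have total weight at most $Ne^{-\Phi}$. So while $\Phi\ge\ln(4N/\alpha)$, the $p$-average change is at most

$$
2-4\delta+4Ne^{-\Phi}\le-\alpha .
$$

By Hoeffding's lemma, $\Phi$ decreases by at least $\alpha^2/8$. Initially $\Phi\le\ln N+\alpha M/4$. After $O(M+1)$ rounds we therefore have $\Phi<\ln(4N/\alpha)$, which gives $\Gamma(r)=O(\ln N)$.

*General targets.* Let $B=\lceil K^{1/4}\rceil$, and scale the current residual so that $\Gamma(r)=KB$. Round its entries up or down so that each row still sums to zero. This changes each row by at most $K$ in the $1$-norm.

Matching positive and negative entries greedily writes each rounded row as a sum of at most $K$ *transfers* $x(e_l-e_{l'})$. Their sizes $x$ are positive integers with sum at most $KB$. Splitting large transfers gives at most $2K$ transfers, each of size at most $B$.

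For each transfer, draw $x'$ uniformly and independently from $[B]$, and write

$$
x(e_l-e_{l'})=(x+x')(e_l-e_{l'})+x'(e_{l'}-e_l).
$$

For a fixed row and a fixed $j\le2B$, the number of new transfers of size $j$ is a sum of independent indicators with mean at most $4K/B$. It exceeds $8K/B$ with probability at most $e^{-4K/(3B)}$. Since $K/B\ge\frac12(\ln N)^{3/2}$, some outcome keeps all $2BN$ counts at most $8K/B$.

The rounded residual can thus be written as $\sum_{j\le2B}jz_j$, where each $z_j\in\mathcal F$ has integer entries and $\Gamma(z_j)\le16K/B$. Fit each $z_j$ as above. This takes $O(K)$ calls in total and leaves a residual with

$$
\Gamma\le K+O(B^2\ln N)=O(K),
$$

because $\ln N\le\sqrt K$.

So $O(K)$ calls shrink $\Gamma$ by a factor $\Omega(K^{1/4})$. After $O(\ln N/\ln K)$ repetitions, it has shrunk by a factor of at least $N\sqrt{NK}$. Since $\|r\|\le\Gamma(r)\le\sqrt{NK}\|r\|$, the final error is at most $\|y\|/N$. ∎
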